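# Between Weak and Dynamic Controllability: The Complexity of Temporal Networks with Announced Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak controllability gives a scheduler every uncertain duration before execution, while dynamic controllability gives it each duration when the activity ends. Bhargava and Williams placed both problems in PSPACE for networks with conditions, disjunctions, and uncertainty. We ask whether this bound covers the cases in between, where an oracle timepoint announces a duration during execution, possibly before the activity starts. For real-valued time and instantaneous reaction, we prove that the problem is coNEXP-complete for simple temporal networks with uncertainty, with or without conditions. With disjunctions, it is complete for alternating exponential time with polynomially many alternations, even with a single oracle. Polynomial space suffices if oracles are constrained not to precede the starts of their activities, or if time is discrete.

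## 1. Introduction

A scheduler often learns how long an activity will take before it is over. A carrier may quote a transit time, for example, before the parcel is handed over but after other commitments have been made. Neither weak nor dynamic controllability describes this situation. Posenato et al. [16] and Eder et al. [10] therefore added *oracle* timepoints to Simple Temporal Networks with Uncertainty (STNUs), called the resulting property *agile controllability*, and proposed propagation rules for checking it. We know of no completeness result for this problem, and of no lower bound beyond those inherited from weak and dynamic controllability.

Bhargava and Williams [3] classified strong, weak, and dynamic controllability for networks that combine uncertainty with conditions and disjunctions. They treat these notions as different quantifier orders over the same inequalities, and they find that every case lies in PSPACE, assuming numbers of fixed precision. An oracle moves one quantifier to a position between its weak and dynamic positions. It is natural to expect the same bound for such orders, and to expect the precision assumption to be harmless, as it is for conditional networks [6].

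We show that the complexity is much higher (Table 1). Although dynamic controllability of STNUs is in P and weak controllability is coNP-complete, the intermediate problem is coNEXP-complete. In particular, it has no polynomial-time algorithm, unconditionally. We also show that, in real-valued time, the increase beyond PSPACE requires announcements that can precede the start of the activity.

| Network | Weak | Dynamic | Agile, no oracle before its link starts | Agile |
|---|---|---|---|---|
| STNU | coNP-complete | P | **in PSPACE** | **coNEXP-complete** |
| CSTNU | coNP-complete | PSPACE-complete | **in PSPACE** | **coNEXP-complete** |
| TCSPU, DTNU, CDTNU | $\Pi_2^P$-complete | PSPACE-complete | **in PSPACE** | **AEXP(poly)-complete** |

*Table 1. Bold entries are proved here, for real-valued time and instantaneous reaction. The others are from [3, 14, 15].*

Our theorems refer to the formalization of agile controllability in Section 2.2. It covers all five kinds of network, makes the order of simultaneous actions explicit, and lets the requirement constraints alone determine where an oracle may be placed.

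## 2. Background

### 2.1 Temporal Networks

A network has $n$ *executable* timepoints, chosen by the scheduler, and $k$ *parameters*, chosen by nature. Parameter $i$ takes a value $\omega_i\in D_i$ and is of one of two kinds.

- A *contingent link* has an executable start $A_i$ and a contingent end $C_i=A_i+\omega_i$. Its domain is a finite union of closed bounded intervals of nonnegative reals.
- A *proposition* has domain $\{0,1\}$ and an executable observation timepoint $O_i$.

The vector $\omega$ is a *scenario*. All constants are integers written in binary.

**Definition 1 (Network classes [3]).** In an STNU, each link domain is one interval and each requirement constraint bounds the difference of two timepoints non-strictly. A CSTNU adds propositions and may guard a requirement by a conjunction of literals. A TCSPU extends an STNU by allowing unions of closed intervals, both as link domains and as constraints on one difference (*simple disjunctions*). A DTNU also allows disjunctions of requirements on different pairs. A CDTNU adds propositions to a DTNU and may guard each disjunct.

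### 2.2 Oracles and Agile Controllability

A link $i$ may have an *oracle* $O_i$, an executable timepoint whose execution reveals $\omega_i$.

A *schedule* is a list of all executable timepoints with nondecreasing real times. As in [5], the list orders actions taken at the same instant. A schedule *passes through the moment* $(\pi,\tau)$ if $\pi$ is a prefix of it (times included), all times in $\pi$ are at most $\tau$, and all other times are at least $\tau$. The moments of a schedule are linearly ordered, by $|\pi|$ and then by $\tau$. Two schedules through the same moment share all earlier moments.

A moment $(\pi,\tau)$ *exposes* $(i,d)$ if $O_i\in\pi$, or if $A_i\in\pi$ and $A_i+d\le\tau$. At such a moment the scheduler can tell $\omega_i=d$ from any larger value. Every schedule has a first moment exposing $(i,d)$.

We write $p\sim_{i,d}p'$ if the schedules $p$ and $p'$ pass through a common moment exposing $(i,d)$. Equivalently, they have a common prefix that either contains $O_i$, or contains $A_i$ and is followed in both lists only by times at least $A_i+d$.

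**Definition 2 (Agile controllability).** A strategy $S$ maps scenarios to schedules. It is *viable* if $S(\omega)$ satisfies the requirements in every scenario $\omega$. It is *agile* if for all $\omega\ne\omega'$ there is an $i$ with $\omega_i\neq\omega'_i$ and
$$S(\omega)\sim_{i,\min(\omega_i,\omega_i')}S(\omega').$$
A network is *agilely controllable* if it has a viable agile strategy.

Thus two executions must coincide until an observation separates them. Any policy that acts on past observations has this property. Without oracles, we obtain dynamic controllability with instantaneous reaction. If all parameters are announced before anything else happens, we obtain weak controllability.

### 2.3 Complexity Classes and Tools

AEXP(poly) is the class of languages decided in alternating exponential time with polynomially many alternations. It is closed under complement, and
$$\mathrm{PSPACE}\subseteq\mathrm{EXPTIME}\subseteq\mathrm{coNEXP}\subseteq\mathrm{AEXP(poly)}\subseteq\mathrm{EXPSPACE}.$$

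A *min-constraint* has the form $v\ge\min(u_1+\alpha_1,\dots,u_r+\alpha_r)$, with constants $\alpha_j$. The solutions of a system of min-constraints are closed under coordinatewise minimum and under adding a constant to all coordinates.

We use the following known facts.

- **(F1)** The first-order theory of real addition and order, with integer constants, is in AEXP(poly) [1].
- **(F2)** Its fragment whose atoms compare a difference of two variables with a constant is in PSPACE [12].
- **(F3)** Solvability of min-constraints with binary integer constants is in NP ∩ coNP [2, 13].
- **(F4)** For $s^0,\dots,s^n\in\mathbb R^n$ there are disjoint nonempty index sets $I,I'$ and reals $\lambda_j$ with $\min_{j\in I}(\lambda_j+s^j)=\min_{j\in I'}(\lambda_j+s^j)$. This is the tropical Radon theorem; see [11, Section 3].
- **(F5)** A solvable finite system of strict and non-strict linear inequalities in $r$ unknowns, with $b$-bit integer coefficients, has a rational solution of size polynomial in $r$ and $b$ [18, Chapter 10].

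## 3. Complexity

We prove the lower bounds first and then match them. The prefix AC- denotes the problem of checking agile controllability for the named class of networks with oracles.

### 3.1 Hardness Results

A *linear game* is a quantified sentence whose matrix is a conjunction of clauses $\ell_1\le0\vee\dots\vee\ell_r\le0$, where the $\ell_j$ are integer affine forms. Each variable ranges over a closed interval with integer endpoints, except that an existential variable may instead range over $\{-1,1\}$. All numbers are written in unary. The scheduler plays the existential variables and nature plays the universal ones.

The game is *binary* if every existential variable $b$ ranges over $\{-1,1\}$ and occurs only in the inequalities $b\le0$ and $-b\le0$.

The first lemma combines Savitch's bisection [17] with the encoding of stacks as numbers [19]. It is related to Berman's lower bound [1] and to work on mixed real and Boolean quantifiers [8, 9]. Since network constraints are non-strict, nature can only win through strict inequalities, so we have it enclose a computation in boxes.

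**Lemma 1.** *Deciding the truth of a binary linear game is coNEXP-hard. Deciding the truth of a linear game is AEXP(poly)-hard.*

*Proof.* Consider a nondeterministic machine with states $0,\dots,K$, where $K\ge1$, and stacks holding infinite words over $\{1,2\}$. A transition pushes a digit, pops a specified digit, or leaves the stacks alone. The accepting state $q_{\rm acc}$ has an idle loop.

Encode a configuration as a vector $z$. The coordinate $z_0$ is the state, and a stack $d_1d_2\dots$ becomes the coordinate $\sum_t d_t4^{-t}\in[1/3,2/3]$. Transitions act on real vectors as follows.

- Moving from state $q$ to $q'$ requires $|z_0-q|<1/2$ and adds $q'-q$ to $z_0$.
- Pushing $d$ maps $z_j$ to $(z_j+d)/4$.
- Popping $d$ requires $0<4z_j-d<1$ and maps $z_j$ to $4z_j-d$.

On encoded configurations this simulates the machine exactly. Each transition $e$ has a guard made of strict bounds on coordinates, and a coordinatewise affine update $f_e$ with slopes in $(0,4]$.

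*Boxes.* A box is a pair $Q=(\mathit{lo},\mathit{hi})$ of vectors with coordinates in $[-1,K+1]$. Write $Q\to Q'$ if, for some transition $e$, the vector $\mathit{lo}$ satisfies the lower bounds of its guard, $\mathit{hi}$ satisfies the upper bounds, and in every coordinate
$$\mathit{lo}'<f_e(\mathit{lo}),\qquad f_e(\mathit{hi})<\mathit{hi}'.$$
For a start vector $z^0$, let $Q_{\rm init}=(z^0,z^0)$. Let $Q_{\rm acc}$ have state range $q_{\rm acc}\pm1/2$ and all other ranges $[-1,K+1]$.

A chain of $2^m$ arrows from $Q_{\rm init}$ to $Q_{\rm acc}$ yields, by induction, a run that stays inside the boxes and therefore accepts. Conversely, take an accepting run $z^0,\dots,z^{2^m}$ with coordinates in $[0,K]$. For small enough $\varepsilon>0$, the intermediate boxes $z^t\pm5^t\varepsilon$ give a chain.

*Bisection.* Start from the pair $(Q_{\rm left},Q_{\rm right})=(Q_{\rm init},Q_{\rm acc})$. In round $j=1,\dots,m$, nature names a box $Q_j$ and the scheduler answers $b_j=\pm1$. The box replaces $Q_{\rm left}$ if $b_j>0$, and replaces $Q_{\rm right}$ if $b_j<0$. Nature wins if $Q_{\rm left}\to Q_{\rm right}$ at the end. By induction on $m$, it can force a win exactly when a chain of $2^m$ arrows exists.

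The final left box is $Q_j$ exactly when $b_j>0$ and all later answers are negative. It is $Q_{\rm init}$ when all answers are negative. The right box is described symmetrically. So nature's winning condition is a polynomial-size disjunction, over the two boxes and the transition, of conjunctions of strict inequalities. Negating it and clearing denominators gives a binary linear game.

*NEXP.* Given a language in NEXP and an input $x$, take a two-stack machine that starts with both stacks equal to $111\dots$, writes $x$, and simulates an acceptor for the language. For a suitable polynomial $m$, the game is false exactly when $x$ is in the language.

*AEXP(poly).* Membership of $x$ in a language of this class can be written as
$$\exists w_1\forall w_2\cdots w_a:\ V(x,w_1,\dots,w_a).$$
Here $a$ is polynomial, the $w_j$ are words over $\{1,2\}$ of a fixed exponential length, and $V$ runs in deterministic time exponential in a polynomial of $|x|$.

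Before the bisection, add moves $z_1,\dots,z_a\in[0,1]$, with the odd ones made by nature and the even ones by the scheduler. They are the initial values of $a$ extra stacks. The machine pops a word $w_j$ from each and runs $V$. On the scheduler's stacks it uses a lenient pop: any $d\in\{0,1,2,3\}$ with $-1/4<4z_j-d<5/4$ may be popped, and the digits $0$ and $3$ are read as $1$. Three properties follow.

1. A number on one of nature's stacks has at most one reading.
2. A number on one of the scheduler's stacks has at least one reading with all remainders in $[0,1]$, given by a base-4 expansion.
3. On either kind of stack, the code of $w111\dots$ has the unique reading $w$. Indeed, a wrong digit leaves a remainder at least $4/3$ or at most $-1/3$.

If $x$ is in the language, nature fixes a reading of each opposing move by property 2 and answers with codes of winning words. An accepting run with coordinates in $[0,K]$ then exists. Otherwise, the scheduler answers the unique readings of nature's moves with codes of its own winning words, and no accepting run exists. A move of nature with no reading also prevents acceptance. Again the game is false exactly when $x$ is in the language, and the class is closed under complement. ∎

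An STNU has no disjunctions, and each duration belongs to just one link. The next normal form reflects these restrictions. A *min-game* is a sentence
$$\exists\vec x_0\,\forall y_1\,\exists\vec x_1\cdots\forall y_\nu\,\exists\vec x_\nu:\quad \Psi\ \wedge\ \bigwedge_{i=1}^{\nu}(c_i=a_i+y_i).$$
The blocks $\vec x_j$ may be empty. The formula $\Psi$ is a conjunction of min-constraints on existential variables, and the $a_i,c_i$ are $2\nu$ distinct variables of the last block. All variables range over closed bounded intervals, and all constants are unary integers. A variable with range $[0,0]$ lets us write constant terms.

**Lemma 2.** *A binary linear game can be converted in polynomial time into an equivalent min-game.*

*Proof.* We proceed in three steps.

*Binary moves.* Following an idea of Cairo and Rizzi [6], we hand these moves to nature and penalize it for ignoring the scheduler's request. Let the moves be $b_1,\dots,b_m$, in order. Replace $\exists b_j$ by
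$$\exists t_j^+,t_j^-\in[0,1]\ \ \forall b_j\in[-1,1].$$
Append $\exists g\in[0,1]$, and let $t_{m+1}^+$ and $t_{m+1}^-$ both denote $g$. Replace the matrix by
$$0\ge\min(t_1^+,t_1^-),\qquad t_j^\pm\ge\min(\pm b_j,t_{j+1}^+,t_{j+1}^-),\qquad g\ge\min(1,\ell_1,\dots,\ell_r),$$
with one constraint of the last kind for each clause.

Suppose the original game is true. The scheduler requests its winning sign $s$ by setting $t_j^s=0$ and $t_j^{-s}=1$. If nature ever answers with $sb_j\le0$, the scheduler sets all its later variables to $1$. Otherwise every clause holds, since only the signs of the $b_j$ matter, and it sets $g=0$. All constraints hold in both cases.

Suppose the original game is false. The scheduler must set some $t_1^s=0$. Nature answers $b_1=s$, which forces some $t_2^{s'}=0$, and so on, until $g=0$ is forced. On its other variables nature follows its winning strategy against these signs. Some clause fails, and the corresponding constraint on $g$ is violated.

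*Affine forms.* Each argument $\pm b_j$ or $\ell$ is a constant $\alpha$ plus polynomially many terms $\pm y$, with $y$ universal. Replace it by the last variable of a fresh chain
$$h_0=\alpha,\qquad h_t\ge h_{t-1}\pm y,$$
with one step for each term. Quantify the chain existentially at the end, with ranges containing all partial sums. Truth is preserved because the replaced arguments occur only on right-hand sides. Universal variables now occur only in constraints $v\ge u\pm y$.

*Repeated uses.* Choose an integer $M$ such that all ranges so far lie in $[-M/2,M/2]$. Suppose $y$ occurs in the constraints $v_j\ge u_j\pm y$, for $j=1,\dots,J$. We let nature select, after all existing variables are fixed, which of them is tested.

Append universal variables $\sigma_1,\dots,\sigma_J\in[-2M,2M]$. After these variables have been appended for every $y$, append existential variables $a,c,f_j^+,f_j^-,F_j\in[-M,M]$ for each $y$. Impose
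$$c=a+y,\qquad f_j^+=f_j^-+\sigma_j,\qquad F_j\ge\min(f_j^+,f_1^-,\dots,f_{j-1}^-).$$
Replace $v_j\ge u_j+y$ by
$$a\ge\min(u_j,F_j),\qquad v_j\ge\min(c,F_j).\tag{1}$$
For $v_j\ge u_j-y$, use (1) with $a$ and $c$ exchanged.

Fix the old variables. If nature plays $\sigma_j=2M$ and $\sigma_1=\dots=\sigma_{j-1}=-2M$, then $F_j=M$ is forced, and (1) implies the $j$th old constraint.

Conversely, suppose all $J$ old constraints hold. For any $\vec\sigma$, choose $f_j^\pm$ with $\min(f_j^+,f_j^-)=-M$, and set each $F_j$ to its lower bound. If $F_j>-M$, then $f_j^-=-M$, so all later $F_{j'}$ equal $-M$. Hence (1) is vacuous for all but at most one index $j$. For that index set $a=u_j$, or $c=u_j$ in the exchanged case. If there is no such index, set $a=0$. All constraints then hold. ∎

**Lemma 3.** *Checking the agile controllability of an STNU is coNEXP-hard, even with constants written in unary.*

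*Proof.* By Lemmas 1 and 2, it suffices to simulate a min-game. Let $B\ge1$ bound the absolute values of its constants and range endpoints. Put $L=10B$ and $H=(2\nu+3)L$, and create an executable reference timepoint $Z$.

*Variables.* Represent an existential variable $v$ by a timepoint $T_v=Z+\theta_v+v$, and impose its range by a constraint with $Z$. If $v$ is in block $j$ and is not one of the $c_i$, then $T_v$ is executable and $\theta_v=(2j+1)L$.

For each $y_i$, create a link from $T_{a_i}$ to $T_{c_i}$ with duration $L+y_i$, and set $\theta_{c_i}=(2\nu+2)L$. This enforces $c_i=a_i+y_i$. The link's oracle is fixed at $Z+2iL$, between blocks $i-1$ and $i$.

*Gates.* For each constraint $v\ge\min_{j\le r}(u_j+\alpha_j)$, we build a gate that requires the scheduler to hear at least one of $r$ oracles in time. Cairo and Rizzi [6] obtain such a requirement from conditions, and we obtain it from a sum of durations.

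Create links from $G_j$ to $E_j$ with durations $L+e_j$, where $e_j\in[0,1]$, and with oracles $O'_j$. Add an executable timepoint $R$, and require
$$G_1=Z+H+v,\qquad O'_j=Z+H+u_j+\alpha_j,\qquad G_{j+1}=E_j+1\ \ (j<r),$$
$$E_r-R\in[\,rL+r-1,\ rL+2r-2\,].$$
The first two equations are difference constraints with $T_v$ and $T_{u_j}$. Since $E_r=G_1+rL+r-1+\sum_je_j$, the last constraint says
$$\sum_j e_j-(r-1)\ \le\ R-G_1\ \le\ \sum_j e_j.\tag{2}$$

Suppose the game is true. The scheduler follows its winning strategy, hearing each $y_i$ before block $i$. All values are known before any gate timepoint is due. In each gate it picks $j$ with $u_j+\alpha_j\le v$, so that $O'_j\le G_1$. After hearing this oracle it executes $R$ at $G_1+e_j$, which satisfies (2).

Conversely, let $S$ be viable and agile. Suppose two distinct scenarios agree on $y_1,\dots,y_j$. The common moment given by Definition 2 exposes some other parameter. By our spacing, its time is later than $Z$ and all executable timepoints of blocks $0,\dots,j$. These timepoints therefore have equal times in the two schedules. Thus $S$ induces a strategy in the game, independent of the gate durations, that respects all ranges and equations.

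Now fix $\vec y$ and a gate. Compare two scenarios that differ only in this gate, with all $e_j=0$ in the first and all $e_j=1$ in the second. The times of $G_1$ and the $O'_j$ agree. By (2), $R\le G_1$ in the first schedule and $R\ge G_1+1$ in the second. So their common moment $(\pi,\tau)$ has $R\notin\pi$, which gives $\tau\le G_1$.

No link of the gate can end by that time, so some $O'_j$ belongs to $\pi$. Hence $O'_j\le G_1$, that is, $u_j+\alpha_j\le v$. The induced strategy therefore wins. ∎

**Lemma 4.** *Checking the agile controllability of a TCSPU is AEXP(poly)-hard, even with one oracle.*

*Proof.* Start from a linear game, and let $o$ be a new first variable with range $[0,0]$. Differences with $o$ express constraints on single variables.

Replace each affine form by a chain, as in Lemma 2. Write each step as $h_t-h_{t-1}\ge z-o$ or $h_t-h_{t-1}\ge o-z$, where $z$ is now a variable of either player. The matrix then consists of clauses of difference constraints together with *comparisons*
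$$v_j-v_j'\ \ge\ u_j-u_j'\qquad(j=1,\dots,J).$$

*Comparisons.* Let all ranges lie in $[-B,B]$. Append
$$\forall\sigma\in\{1,\dots,J\}\ \ \forall y\in[-2B,2B]\ \ \exists a\in[-B,B],$$
and put $c=a+y$. Replace comparison $j$ by
$$\sigma\le j-1\ \vee\ \sigma\ge j+1\ \vee\ (a=v_j'\wedge c\le v_j)\ \vee\ (a=u_j'\wedge c\ge u_j).$$
For $\sigma=j$, a suitable $a$ exists exactly when $y\le v_j-v_j'$ or $y\ge u_j-u_j'$. This holds for all $y$ exactly when comparison $j$ holds. Distributing turns each new formula into a constant number of clauses of difference constraints.

*Clauses.* Consider a clause $\bigvee_{j\le r}(v_j-u_j\le\gamma_j)$, whose variables and constants have absolute value at most $B'\ge1$. Put $M=3B'+r$. Append existential variables $\kappa\in\{1,\dots,r\}$, $\beta_j\in\{0,M\}$, and $w_j\in[-B',B'+M]$. Replace the clause by the simple disjunctive constraints
$$\beta_j-\kappa\in\{-r,\dots,-1\}\cup\{M-t:1\le t\le r,\ t\ne j\},$$
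$$w_j-u_j\in\{0,M\},\qquad w_j-\beta_j\in[-B',B'],\qquad v_j-w_j\le\gamma_j.$$
The first line says exactly that $\beta_\kappa=0$. The next two constraints force $w_j=u_j+\beta_j$. The last is disjunct $j$ when $\beta_j=0$ and is vacuous when $\beta_j=M$. So the new variables can be chosen exactly when the clause holds.

*The network.* Give the variables disjoint time slots, fixed relative to a reference $Z$ and arranged in quantifier order, with $c$ directly after $a$. As before, a value is the offset of a timepoint from the center of its slot.

- An existential variable is an executable timepoint.
- A universal variable other than $y$ is the end of a link that starts at the beginning of its slot.
- The slot of $y$ holds the only oracle. It announces the link from $T_a$ to $T_c$, whose duration is $y$ plus the distance between the centers of those two slots.

All constraints are simple disjunctions. Each universal value is learned by the end of its slot, so a winning strategy can be executed. No value is exposed before its slot, so, as in Lemma 3, a viable agile strategy induces a winning strategy in the game. Lemma 1 completes the proof. ∎

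### 3.2 Completeness

All of our upper bounds use the same description of a strategy. The scheduler plans for every parameter to take its largest value, and replans whenever it observes otherwise.

A *deviation* is a pair $(i,d)$ with $d\in D_i$ and $d<\max D_i$. The *deviation tree* has as its nodes the sequences of deviations with distinct indices, and a child extends its parent by one deviation. The tree has depth at most $k$ and may have uncountable branching. The scenario $\omega^u$ of a node $u$ has the listed values and is maximal elsewhere.

A *subtree* is a nonempty set of nodes closed under taking parents. A *labeling* of a subtree assigns to each node $u$ a schedule $p_u$ satisfying the requirements in $\omega^u$, such that $p_u\sim_{i,d}p_{u'}$ whenever $u'$ extends $u$ by $(i,d)$.

**Lemma 5.** *A CDTNU with oracles is agilely controllable if and only if its deviation tree has a labeling.*

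*Proof.* A viable agile strategy gives the labeling $p_u=S(\omega^u)$.

Conversely, given a labeling and a scenario $\omega$, walk down from the root. At a node $u$, consider the deviations $(i,\omega_i)$ not yet listed. Take the one whose first exposing moment $\mu$ in $p_u$ is earliest, breaking ties by index, and move to the corresponding child. When none remains, set $S(\omega)=p_u$. This strategy is viable.

The child's schedule passes through $\mu$ and shares all earlier moments with $p_u$. None of those earlier moments exposes a remaining deviation, so the next chosen moment is no earlier than $\mu$. By induction, all later schedules of the walk pass through $\mu$.

Let $\omega\ne\omega'$, and let $u$ be the last common node of their walks. At least one walk continues. Say the walk for $\omega$ continues with $(i,\omega_i)$ at moment $\mu$, and has the smaller or equal pair (moment, index) if both continue. Both final schedules pass through $\mu$. We have $\omega_i'\ne\omega_i$, since otherwise the walk for $\omega'$ would take the same step. As $\mu$ also exposes $(i,\min(\omega_i,\omega'_i))$, the strategy is agile. ∎

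We can also bound the times in a labeling. Let $B$ be one plus the largest absolute requirement constant plus the largest duration. In a fixed scenario, every atom of a requirement compares a difference of executable timepoints with a number of absolute value less than $B$.

Translate each schedule to start at $0$, and shorten to $B$ every longer gap between consecutive entries. This preserves those atoms, common prefixes, and comparisons with $A_i+d$. Hence a subtree that has a labeling has one with all times in $[0,nB]$.

#### 3.2.1 Networks without Disjunctions

Fix a CSTNU and a finite subtree $T$, and put $N=n|T|$. At each node, the active requirements have the form $X\ge Y+\gamma$ with $X$ and $Y$ executable. Let $\Gamma$ consist of these numbers $\gamma$, the deviation values in $T$, and $0$. Choose $\eta>0$ so that every positive sum of at most $N$ elements of $\Gamma$, with repetition allowed, exceeds $nN\eta$.

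Define a system $\Sigma(T)$ of min-constraints on variables $s_u(X)$. For each active requirement at $u$, include
$$s_u(X)\ge s_u(Y)+\gamma-n\eta.\tag{3}$$
For each edge $\{u,u'\}$ with deviation $(i,d)$, in both orientations and for every executable $X$, include
$$s_u(X)\ge\min\bigl(s_{u'}(X),\ s_u(O_i)+\eta,\ s_u(A_i)+d+\eta\bigr).\tag{4}$$
Terms that mention a nonexistent $O_i$ or $A_i$ are omitted. This encoding adapts those for conditional networks in [5, 7]. The same $\eta$ is valid for every subtree of $T$.

**Lemma 6.** *The subtree $T$ has a labeling if and only if $\Sigma(T)$ is solvable.*

*Proof.* Given a labeling, let $s_u(X)$ be the time of $X$ in $p_u$ plus $\eta$ times its position in the list. Then (3) holds. In (4), the first term suffices if $X$ is in the common prefix, and one of the other two suffices otherwise.

Conversely, let $s$ be a solution. Form a difference system with one unknown $t(\xi)$ for each pair $\xi=(u,X)$. Include $t(\xi)\ge t(\xi')+\gamma$ whenever $\gamma\in\Gamma$ and $s(\xi)\ge s(\xi')+\gamma-n\eta$. Around a simple cycle, the values $\gamma$ sum to at most $nN\eta$, and hence to at most $0$. So this system has a solution $t$.

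At node $u$, list the timepoints in order of $s_u$, breaking ties in a fixed way, and give them the times $t$. Since $0\in\Gamma$, these times are nondecreasing, and equal values of $s$ receive equal times. The requirements hold by (3).

Consider an edge $\{u,u'\}$ with deviation $(i,d)$. If $s_u=s_{u'}$, the two schedules are identical. Otherwise, let $\theta$ be the least value taken by either vector at a coordinate where they differ, say $\theta=s_u(X)<s_{u'}(X)$. The entries with values below $\theta$ form a common prefix.

By (4), either $s_u(O_i)<\theta$ or $s_u(A_i)+d<\theta$. In the first case the prefix contains $O_i$. In the second it contains $A_i$, and since $d\in\Gamma$, all remaining times in both schedules are at least the time of $A_i$ plus $d$. Thus $p_u\sim_{i,d}p_{u'}$. ∎

**Lemma 7.** *If a CSTNU with oracles is not agilely controllable, then some subtree with at most $(n+1)^k$ nodes has no labeling.*

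*Proof.* Schedules with times in $[0,nB]$ form a compact space, consisting of one polytope for each list order. Each labeling condition is closed and involves at most two nodes. By Tychonoff's theorem and Lemma 5, some finite subtree $T$ has no labeling. Take $T$ minimal.

Suppose a node $u$ has distinct children $u_0,\dots,u_n$. Deleting $u_j$ and its descendants leaves a subtree whose system has a solution $s^j$, where we use the same $\eta$ for all $j$. Apply (F4) to the vectors $s^j_u\in\mathbb R^n$, and put
$$s^I=\min_{j\in I}(\lambda_j+s^j),\qquad s^{I'}=\min_{j\in I'}(\lambda_j+s^j).$$
The vector $s^I$ solves the system outside the branches indexed by $I$. Since $I$ and $I'$ are disjoint, $s^{I'}$ solves it on those branches and on their edges to $u$. The two vectors agree at $u$, so they combine into a solution of $\Sigma(T)$. This contradicts Lemma 6.

Every node therefore has at most $n$ children, and the depth is at most $k$. ∎

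**Theorem 8.** *Checking the agile controllability of STNUs and of CSTNUs is coNEXP-complete.*

*Proof.* Hardness is Lemma 3. For membership, take a CSTNU that is not agilely controllable and the subtree $T$ of Lemma 7. We first make its deviation values rational.

Fix the shape of $T$ and its parameter indices, and regard the deviation values of links as a vector $\vec d$ of unknowns. For each choice of list orders, common prefixes, and cases in the definition of $\sim$, the labeling conditions form a difference system on $N$ variables with weights in $\Gamma$. Such a system is solvable exactly when it has no positive simple cycle. So the existence of a labeling depends only on the signs of sums of at most $N$ elements of $\Gamma$.

These sums are integer affine forms in $\vec d$ with coefficients of $O(\log(NB))$ bits. Fix their signs, and keep the bounds $\min D_i\le d<\max D_i$. By (F5), we may choose $\vec d$ rational and of size polynomial in $N$ and $\log B$. If siblings now coincide, we keep them as separate nodes. Lemma 6 still applies, and a labeling of the full tree would still induce one of $T$.

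A nondeterministic algorithm guesses this tree and its values. It computes a common denominator $D$ and takes $\eta=1/(D(nN+1))$. Scaling by $1/\eta$ makes $\Sigma(T)$ an integer system of exponential size. By (F3), the algorithm can guess and verify a certificate that this system is unsolvable. By Lemmas 5 and 6, it accepts only uncontrollable networks. Hence the complement of AC-CSTNU is in NEXP. ∎

#### 3.2.2 Networks with Disjunctions

**Theorem 9.** *Checking the agile controllability of TCSPUs, of DTNUs, and of CDTNUs is AEXP(poly)-complete. This remains true with one oracle.*

*Proof.* Hardness is Lemma 4. By Lemma 5, a CDTNU is agilely controllable exactly when
$$\exists p_0\ \forall(i_1,d_1)\ \exists p_1\cdots\forall(i_k,d_k)\ \exists p_k:\ \Theta.\tag{5}$$
Here $\Theta$ says, for each $t$, that if the first $t$ pairs form a node, then $p_t$ is a schedule satisfying the requirements at that node and, for $t\geq1$, that $p_{t-1}\sim_{i_t,d_t}p_t$.

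Encode each schedule by $n$ times and $n$ positions. Then (5) is a polynomial-size sentence of real addition and order, and (F1) applies. ∎

#### 3.2.3 Cases in Polynomial Space

**Theorem 10.** *Checking the agile controllability of a CDTNU is in PSPACE in each of the following cases:*

1. *Time is real-valued, and the network contains the unconditional requirement $O_i\ge A_i$ for every oracle.*
2. *Oracles are unrestricted, and all times and durations must be integers.*

*Proof.* In case 1, restrict nature in (5) so that each deviation is first exposed no earlier than the previous one. The walks in Lemma 5 use only such sequences, so the restricted sentence still expresses agile controllability.

Suppose the deviation $(i,d)$ of a link is first exposed at $(\pi,\tau)$. The current schedule and all later ones pass through this moment, and they all give $A_i$ the same time. Indeed, either $A_i\in\pi$, or else $O_i\in\pi$ and $\tau\le A_i\le O_i\le\tau$.

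Nature can therefore name the end time $c=A_i+d$ in place of $d$. In each schedule, a contingent timepoint is then either such a variable $c$ or $A_i+\max D_i$. The domain conditions, requirements, and exposure conditions all become difference constraints with integer constants, and (F2) applies.

In case 2, Lemma 5 and the bound $[0,nB]$ hold with the same proofs. Every variable of (5) has polynomially many bits, so the sentence can be evaluated in polynomial space. ∎

## 4. Discussion and Conclusions

Oracles change which modeling features are expensive. For dynamic controllability, STNUs are easy, while conditions and disjunctions both lead to PSPACE-completeness [3]. With oracles, conditions leave the complexity class unchanged, and disjunctions raise it unless NEXP = coNEXP. Lemma 7 accounts for the difference: without disjunctions, partial strategies can be shifted and combined by taking minima, so exponentially many scenarios always suffice to witness failure.

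For a modeler, the important distinction is whether an announcement can precede the start of its activity. Once the activity has started, announcing a duration amounts to announcing a date. Before it starts, the duration is a length that can still be placed at different points in the schedule. Both network reductions use this freedom to perform addition.

The same distinction explains the role of the precision assumption in [3]. Theorem 10 shows that polynomial space suffices for real-valued time when there are no early oracles. With early oracles, even very fine discretization can give the wrong answer.

To see this, play the bisection game of Lemma 1 on single numbers in $[0,1]$, with endpoints $0$ and $1$ and with $z\to z'$ meaning $z'>2z$. A chain of $2^m$ arrows exists, but it must contain a positive number below $2^{1-2^m}$. Lemmas 2 and 3 turn this game into an STNU of size polynomial in $m$ that is not agilely controllable. Those lemmas translate the scheduler's strategies play by play. So the network nevertheless has a strategy that succeeds whenever all durations are fractions with denominators at most $2^{2^m-1}$.

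Several questions remain. We have not determined whether AC-STNU is in P when oracles cannot precede their links, nor its exact complexity with a fixed number of oracles. We have also treated only instantaneous reaction. If reactions must take a positive but arbitrarily small time, the labeling conditions are no longer closed, and the compactness step of Lemma 7 would need a replacement.
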